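\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rank}{\operatorname{rank}}

\title{Metric Transforms and Low Rank Matrices\\ via One Binomial Expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short, self-contained proofs of the three main theorems of Alman, Chu, Miller, Narayanan, Sellke and Song:
\begin{enumerate}
\item The positive definite Manhattan kernels are exactly the completely monotone functions.
\item The transforms from Manhattan distances to Manhattan distances, or to squared Euclidean distances, are exactly the Bernstein functions.
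\item A real analytic function whose entry-wise action makes every $n\times n$ matrix of rank at most $\lceil\log_2 n\rceil+1$ singular is a polynomial of degree less than $\lceil\log_2 n\rceil$.
\end{enumerate}
The common tool is the identity $f(t)=\bigl(f(t)-f(t+a)\bigr)+f(t+a)$, applied once per coordinate. It produces an explicit feature map, an explicit embedding into $\ell_1$, and a triangular factorization. The proofs use no eigenvalues, no law of large numbers, and no integral representation of completely monotone or Bernstein functions.
\end{abstract}

\section{Introduction}

Alman, Chu, Miller, Narayanan, Sellke and Song~\cite{acm} proved three structural theorems by diagonalizing matrices indexed by the corners of a hyperrectangle. This paper expands such matrices in a different basis: the indicators that two corners agree on a given set of coordinates. Each coefficient is then a single finite difference of the function being studied, and the theorems are about precisely the signs and the vanishing of these differences.

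We state the theorems on kernels, metric transforms and matrix rank in Sections~\ref{sec:kernel}, \ref{sec:metric} and~\ref{sec:rank}. Section~\ref{sec:tech} proves the expansion and compares the resulting arguments with earlier ones. The complete proofs follow in the appendix. They assume only calculus and linear algebra; all citations are for credit or comparison.

\subsection{Kernel Methods}\label{sec:kernel}

A kernel method needs a similarity score that is an inner product of feature vectors. For scores that depend on Manhattan distance, the relevant notions are these.

\begin{definition}[Positive definite Manhattan kernel]
We call $f:[0,\infty)\to\R$ a positive definite Manhattan kernel if $\bigl(f(\|z_p-z_q\|_1)\bigr)_{p,q}$ is positive semidefinite for every finite list of points $z_p\in\R^m$, in every dimension $m$.
\end{definition}

\begin{definition}[Completely monotone function]
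A function $f$ on $(0,\infty)$ is completely monotone if it is smooth and $(-1)^kf^{(k)}\ge0$ for every $k\ge0$. On $[0,\infty)$ we also require $f(0)\ge\lim_{t\downarrow0}f(t)$, so a jump at $0$ is allowed.
\end{definition}

Schoenberg~\cite{sch} solved the Euclidean analogue of the classification problem. For continuous $f$, the $L^p$ case with $1\le p\le2$ goes back to Bretagnolle, Dacunha-Castelle and Krivine~\cite{bdk}.

\subsubsection{Main Result}

As in~\cite{acm}, no regularity is assumed.

\begin{theorem}[Manhattan kernels~\cite{acm}]\label{thm:kernel}
The positive definite Manhattan kernels are exactly the completely monotone functions on $[0,\infty)$.
\end{theorem}

\subsection{Metric Transforms}\label{sec:metric}

The second problem asks which functions turn distances into distances.

\begin{definition}[Metric transform]
A function $f$ transforms Manhattan distances to Manhattan distances if every finite set $X\subset\ell_1$ admits a map $F:X\to\ell_1$ with
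\[
\|F(x)-F(y)\|_1=f(\|x-y\|_1)\qquad(x,y\in X).
\]
Transforms to squared Euclidean distances are defined likewise, with $F:X\to\ell_2$ and $\|F(x)-F(y)\|_2^2$ on the left.
\end{definition}

\begin{definition}[Bernstein function]
We call $f:[0,\infty)\to[0,\infty)$ Bernstein if $f(0)=0$ and $f$ has a completely monotone derivative on $(0,\infty)$. Again a jump at $0$ is allowed.
\end{definition}

Schoenberg~\cite{sch} and Assouad~\cite{ass} showed that Bernstein functions are transforms to squared Euclidean and to Manhattan distances, respectively.

\subsubsection{Main Result}

We prove every implication below, including those of Schoenberg and Assouad, which~\cite{acm} quotes.

\begin{theorem}[Manhattan metric transforms~\cite{acm}]\label{thm:metric}
These three properties of $f:[0,\infty)\to[0,\infty)$ are equivalent:
\begin{enumerate}
\item being Bernstein;
\item transforming Manhattan distances to Manhattan distances;
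\item transforming Manhattan distances to squared Euclidean distances.
\end{enumerate}
\end{theorem}

\subsection{Functions That Preserve Low Rank}\label{sec:rank}

Write $M^f$ for the matrix with entries $f(M_{i,j})$. If $M$ has rank $r$ and $f$ is a polynomial of degree $m$, counting monomials gives $\rank(M^f)\le\binom{r+m}{m}$. This bound drives the polynomial method in algorithm design, and the third theorem is a converse to it.

\subsubsection{Main Result}

\begin{definition}[Preserving low rank]
A function $f:\R\to\R$ preserves low-rank $n\times n$ matrices if $M^f$ is singular whenever $M\in\R^{n\times n}$ has rank at most $\lceil\log_2n\rceil+1$.
\end{definition}

\begin{theorem}[Polynomial method converse~\cite{acm}]\label{thm:rank}
Let $n\ge2$. Every real analytic function that preserves low-rank $n\times n$ matrices is a polynomial of degree less than $\lceil\log_2n\rceil$.
\end{theorem}

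Section~\ref{sec:discussion} shows that boundedness on one interval can replace analyticity. It also comments on the wording of this theorem in the appendix of~\cite{acm}.

\section{Technique Overview}\label{sec:tech}

\subsection{Key Lemma}

Define the commuting shift and difference operators
\[
E_af(t)=f(t+a),\qquad \nabla_af(t)=f(t)-f(t+a).
\]
Given $a_1,\dots,a_d>0$ and $S\subseteq[d]=\{1,\dots,d\}$, put $a(S)=\sum_{i\in S}a_i$ and $\nabla_S=\prod_{i\in S}\nabla_{a_i}$. An empty product is the identity $I$.

\begin{lemma}[Binomial expansion]\label{lem:key}
Let $f$ be any real function on $[0,\infty)$ or on $\R$. For $t$ in its domain and $R,S\subseteq[d]$,
\[
f\bigl(t+a(S\setminus R)\bigr)=\sum_{T\subseteq R\cap S}\nabla_Tf\bigl(t+a(S\setminus T)\bigr).
\]
\end{lemma}

\begin{proof}
Since $\nabla_a+E_a=I$, we have $E_{a(S\setminus R)}=\prod_{i\in S\setminus R}E_{a_i}\prod_{i\in S\cap R}(\nabla_{a_i}+E_{a_i})$. Multiply out.
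\end{proof}

For $x,y\in\{0,1\}^d$, let $\rho(x,y)=\sum_ia_i|x_i-y_i|$. This is the Manhattan distance between corners of a hyperrectangle with sides $a_i$. Write $x_T$ for the restriction of $x$ to $T$. Taking $t=0$, $S=[d]$ and $R=\{i:x_i=y_i\}$ gives
\begin{equation}\label{eq:key}
f(\rho(x,y))=\sum_{T\subseteq[d]}w_T\,\one[x_T=y_T],
\qquad w_T:=\nabla_Tf\bigl(a([d]\setminus T)\bigr).
\end{equation}

\paragraph{Warm-up: two dimensions.}
For a rectangle with sides $a$ and $b$, Eq.~\eqref{eq:key} reads
\begin{align*}
f(\rho(x,y))={}&f(a+b)+\bigl(f(b)-f(a+b)\bigr)\one[x_1=y_1]+\bigl(f(a)-f(a+b)\bigr)\one[x_2=y_2]\\
&+\bigl(f(0)-f(a)-f(b)+f(a+b)\bigr)\one[x=y].
\end{align*}
Each indicator is a positive semidefinite kernel. All four coefficients are nonnegative when $f$ is nonnegative, nonincreasing and convex.

\paragraph{Related Work.}
Lemma~\ref{lem:key} is an instance of M\"obius inversion on subsets. The same inversion describes completely alternating set functions, also called coverage functions~\cite{cho}; up to sign, the $w_T$ with $T\ne\emptyset$ are the $W$-coefficients of~\cite{ch}. Our triangular factorization is the one behind the determinant formula of Lindstr\"om and Wilf~\cite{lin,wil}. Guillot, Khare and Rajaratnam~\cite{gkr} earlier classified sufficiently smooth entry-wise maps between matrices of bounded rank, by a different method.

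The shortest earlier argument we know for the necessity of complete monotonicity is the Euclidean one in Wendland~\cite[Theorem~7.13]{wen}, which follows Kuelbs~\cite{kue} and Wells and Williams~\cite{ww}. K\"uhn and Schilling~\cite{ks} trace its main step to Harzallah~\cite{har}. Our Lemma~\ref{lem:test} is that argument, moved to $\ell_1$ and with its induction unrolled. Lemmas~\ref{lem:cube}, \ref{lem:calc} and~\ref{lem:frechet} are also classical, and we include their proofs.

\paragraph{Use in Applications.}
The contribution here is the use of Lemma~\ref{lem:key} for the remaining work: sufficiency in the first two theorems, and the rank theorem. The following subsections say what it replaces.

\subsection{Kernel Methods}

The standard proof of sufficiency writes $f$ as a mixture of exponentials by Bernstein's theorem~\cite{ber}, and then treats $e^{-s\|x-y\|_1}$. Thus even a proof built on Wendland's argument would still rest on a representation theorem. With Eq.~\eqref{eq:key}, one only observes that $w_T\ge0$.

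For necessity, one quadratic form isolates any prescribed finite difference of $f$. The passage from differences to derivatives is often drawn from the representation theorem too (see~\cite[footnote~1]{ks}), but convexity is enough for it.

\subsection{Metric Transforms}

For a Bernstein function, $w_T\le0$ whenever $T\ne\emptyset$. Eq.~\eqref{eq:key} then writes $f(\rho)$ as a nonnegative combination of the distances $\one[x_T\ne y_T]$, each realized by basis vectors in $\ell_1$. This replaces both the integral representation of $f$ and the separate embedding argument for $1-e^{-s\rho}$ (see~\cite[Chapter~9]{dl}).

Necessity uses the same quadratic form as for kernels. In~\cite{acm} the differences are recovered from binomial averages by the law of large numbers, which first requires a proof that $f$ is continuous. Our quadratic form evaluates $f$ at a fixed finite set of arguments, so that step disappears.

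\subsection{Polynomial Method Converse}

The proof in~\cite{acm} uses zero sets of analytic functions to find an eigenvalue that vanishes identically, and then extracts a derivative from it. We instead give each column of the matrix its own base point $t$. Lemma~\ref{lem:key} makes the determinant a product of finite differences, and the base points can be chosen to make all the factors nonzero at once.

\appendix
\section*{Appendix}

\paragraph{Roadmap.}
Section~\ref{app:prelim} proves two standard facts. Sections~\ref{app:kernel} and~\ref{app:metric} prove Theorems~\ref{thm:kernel} and~\ref{thm:metric}. Section~\ref{app:rank} proves Theorem~\ref{thm:rank} and depends only on Lemma~\ref{lem:key}.

\section{Preliminaries}\label{app:prelim}

\subsection{Manhattan Distances and Hyperrectangles}

\begin{lemma}[Cut decomposition; see~\cite{dl}]\label{lem:cube}
Every finite subset of $\ell_1$ embeds isometrically into $(\{0,1\}^d,\rho)$ for some $d$ and some $a_1,\dots,a_d>0$.
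\end{lemma}

\begin{proof}
In each coordinate, sort the distinct values taken by the points. Every gap between consecutive values splits the points into two nonempty classes. The distance between two points is the total length, over all coordinates, of the gaps separating them. Only finitely many different splits occur; number them $1,\dots,d$. Let $a_i$ be the total length of the gaps inducing split $i$, which is at most the diameter of the set. Let the $i$th bit of a point record its side of that split.
\end{proof}

\subsection{Differences and Derivatives}

Expanding $\prod_{i\le k}(I-E_{a_i})$ gives
\begin{equation}\label{eq:alt}
\nabla_{[k]}f(t)=\sum_{T\subseteq[k]}(-1)^{|T|}f(t+a(T)).
\end{equation}
For $f:[0,\infty)\to\R$ and $k\ge0$, consider the condition
\begin{equation*}
\nabla_{[k]}f(t)\ge0\quad\text{for all }a_1,\dots,a_k>0\text{ and all }t\ge0.\tag{$D_k$}
\end{equation*}
In particular, $(D_0)$ says that $f\ge0$.

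\begin{lemma}[Signs of differences; cf.~\cite{ber}]\label{lem:calc}
A function $f:[0,\infty)\to\R$ satisfies $(D_k)$ for all $k\ge1$ if and only if $f\le f(0)$ and $f$ is smooth on $(0,\infty)$ with $(-1)^kf^{(k)}\ge0$ there for all $k\ge1$.
\end{lemma}

\begin{proof}
\textbf{From derivatives to differences.}
For $t>0$, applying the mean value theorem $k$ times gives $\nabla_{[k]}f(t)=a_1\cdots a_k(-1)^kf^{(k)}(\xi)\ge0$ for some $\xi>t$. Now let $t\downarrow0$ in Eq.~\eqref{eq:alt}. The terms with $T\ne\emptyset$ converge to their values at $t=0$, and the remaining term is at most $f(0)$. Hence $\nabla_{[k]}f(0)\ge0$ too.

\textbf{From differences to derivatives.}
Condition $(D_1)$ gives $f\le f(0)$. Let $\mathcal C$ be the class of functions on $(0,\infty)$ that satisfy the inequalities $(D_k)$ for all $k\ge1$ and $t>0$. Any $u\in\mathcal C$ is nonincreasing and midpoint convex, hence convex.\footnote{Midpoint convexity gives the convexity inequality for dyadic weights. Approaching an arbitrary intermediate point from the left and using monotonicity gives it for all weights.} So it has finite one-sided derivatives, and
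\[
v:=-u'_+=\lim_{h\downarrow0}\nabla_hu/h
\]
is nonnegative. Also $v\in\mathcal C$, because each $\nabla_hu/h$ lies in $\mathcal C$ and the inequalities survive pointwise limits. Thus $v$ is itself convex, and so continuous. Letting $s\uparrow t$ in $u'_+(s)\le u'_-(t)\le u'_+(t)$ shows that $u$ is differentiable.

So every $u\in\mathcal C$ is differentiable, with $-u'\ge0$ and $-u'\in\mathcal C$. Iterate, starting from $f$.
\end{proof}

Comparing with the definitions, we obtain two criteria:
\begin{itemize}
\item $f$ is completely monotone if and only if it satisfies $(D_k)$ for all $k\ge0$;
\item $f\ge0$ is Bernstein if and only if $f(0)=0$ and $-f$ satisfies $(D_k)$ for all $k\ge1$.
\end{itemize}

\section{Positive Definite Manhattan Kernels}\label{app:kernel}

We first evaluate the quadratic form that gives necessity, both here and in Section~\ref{app:metric}. The classification then follows.

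\subsection{A Useful Tool}

\begin{lemma}[A hyperrectangle times a simplex]\label{lem:test}
Let $f:[0,\infty)\to\R$. Suppose that
\[
\sum_{p,q}c_pc_qf(\|z_p-z_q\|_1)\ge0
\]
for all finite lists of points $z_p$ in any $\R^m$ and all real $c_p$ with $\sum_pc_p=0$. Then $f$ satisfies $(D_k)$ for all $k\ge1$. If the inequality holds without the restriction on $\sum_pc_p$, then $f$ also satisfies $(D_0)$.
\end{lemma}

\begin{proof}
Fix $a_1,\dots,a_k>0$ and $t\ge0$. Let $e_1,\dots,e_N$ be the standard basis of $\R^N$. For $x\in\{0,1\}^k$ and $j\in[N]$, take
\[
z_{x,j}=\bigl(a_1x_1,\dots,a_kx_k,\tfrac t2e_j\bigr)\in\R^{k+N},\qquad c_{x,j}=(-1)^{x_1+\dots+x_k}.
\]
The coefficients sum to zero when $k\ge1$. If $x$ and $y$ differ exactly on $T$, then $c_{x,j}c_{y,l}=(-1)^{|T|}$ and $\|z_{x,j}-z_{y,l}\|_1=a(T)+t\,\one[j\ne l]$. By Eq.~\eqref{eq:alt}, the quadratic form equals
\[
2^kN\Bigl(\nabla_{[k]}f(0)+(N-1)\nabla_{[k]}f(t)\Bigr).
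\]
This is nonnegative for every $N$, so $\nabla_{[k]}f(t)\ge0$.
\end{proof}

\subsection{Main Result}

Below, the $e_{T,\sigma}$ are standard basis vectors, one for each $T\subseteq[d]$ and $\sigma\in\{0,1\}^T$.

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
A positive definite Manhattan kernel satisfies every $(D_k)$ by Lemma~\ref{lem:test}, so it is completely monotone by Lemma~\ref{lem:calc}.

Conversely, let $f$ be completely monotone. By Lemma~\ref{lem:cube} it suffices to treat $(\{0,1\}^d,\rho)$. Every $w_T$ in Eq.~\eqref{eq:key} is nonnegative by Lemma~\ref{lem:calc}, so that equation says
\[
f(\rho(x,y))=\langle\Phi(x),\Phi(y)\rangle,\qquad \Phi(x):=\sum_{T\subseteq[d]}\sqrt{w_T}\;e_{T,x_T}.
\]
A Gram matrix is positive semidefinite.
\end{proof}

\section{Transforming Manhattan Distances}\label{app:metric}

\begin{proof}[Proof of Theorem~\ref{thm:metric}]
\textbf{(1) implies (2).}
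Again it suffices to treat $(\{0,1\}^d,\rho)$. Lemma~\ref{lem:calc}, applied to $-f$, gives $w_T\le0$ for $T\ne\emptyset$. Setting $x=y$ in Eq.~\eqref{eq:key} gives $\sum_Tw_T=f(0)=0$. Subtracting this from Eq.~\eqref{eq:key}, we get
\[
f(\rho(x,y))=\sum_{T\ne\emptyset}|w_T|\,\one[x_T\ne y_T]=\|F(x)-F(y)\|_1,
\qquad F(x):=\frac12\sum_{T\ne\emptyset}|w_T|\,e_{T,x_T}.
\]

\textbf{(2) implies (3).}
Apply Lemma~\ref{lem:cube} to the image points, and use $\rho(x,y)=\sum_i(\sqrt{a_i}\,x_i-\sqrt{a_i}\,y_i)^2$.

\textbf{(3) implies (1).}
A one-point set gives $f(0)=0$. Given points $z_p$, choose vectors $u_p$ with $f(\|z_p-z_q\|_1)=\|u_p-u_q\|_2^2$. If $\sum_pc_p=0$, expanding the squares gives
\[
-\sum_{p,q}c_pc_qf(\|z_p-z_q\|_1)=2\Bigl\|\sum_pc_pu_p\Bigr\|_2^2\ge0.
\]
By Lemma~\ref{lem:test}, $-f$ satisfies $(D_k)$ for all $k\ge1$. By Lemma~\ref{lem:calc}, $f$ is Bernstein.
\end{proof}

\section{Low Rank Preservers Are Polynomials}\label{app:rank}

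Throughout this section, $n\ge2$ and $d=\lceil\log_2n\rceil$. We show that the $d$th differences of any low rank preserver vanish, deduce the theorem, and then discuss its hypotheses.

\subsection{A Triangular Factorization}

\begin{lemma}[The $d$th differences vanish]\label{lem:det}
If $f:\R\to\R$ preserves low-rank $n\times n$ matrices, then $\nabla_h^df\equiv0$ for every $h>0$.
\end{lemma}

\begin{proof}
Suppose $\nabla_h^df\not\equiv0$. Then $\nabla_h^kf\not\equiv0$ for $0\le k\le d$, so we can choose $t_k$ with $\nabla_h^kf(t_k)\ne0$.

Index rows and columns by the subsets of $[d]$ whose binary codes are $0,1,\dots,n-1$, in that order. Every proper subset of a listed set occurs earlier in the list. Define
\[
M_{R,S}=t_{|S|}+h|S\setminus R|=t_{|S|}+h\sum_{i=1}^d\one[i\notin R]\,\one[i\in S].
\]
This is a sum of $d+1$ matrices of rank at most one. Lemma~\ref{lem:key}, with every $a_i=h$, says that $M^f=LU$, where
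\[
L_{R,T}=\one[T\subseteq R],\qquad
U_{T,S}=\one[T\subseteq S]\;\nabla_h^{|T|}f\bigl(t_{|S|}+h|S\setminus T|\bigr).
\]
The matrix $L$ is lower triangular with unit diagonal, and $U$ is upper triangular. Hence
\[
\det M^f=\prod_S\nabla_h^{|S|}f(t_{|S|})\ne0,
\]
a contradiction.
\end{proof}

\subsection{Main Result}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
By Lemma~\ref{lem:det}, $f^{(d)}(t)=\lim_{h\downarrow0}(-h)^{-d}\nabla_h^df(t)=0$ for every $t$. So $f$ is a polynomial of degree less than $d$.
\end{proof}

\subsection{Discussion and Extensions}\label{sec:discussion}

The later paper~\cite{cam} extends the rank theorem to piecewise continuous functions. Since Lemma~\ref{lem:det} assumes no regularity, the following classical form of Fr\'echet's theorem~\cite{fre} extends it to every function that is bounded on some interval.

\begin{lemma}\label{lem:frechet}
If $\nabla_h^df\equiv0$ for all $h>0$ and $f$ is bounded on a nonempty open interval $J$, then $f$ is a polynomial of degree less than $d$.
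\end{lemma}

\begin{proof}
On every two-sided arithmetic progression, $f$ agrees with a polynomial of degree less than $d$. For fixed $u$, the polynomials for the progressions $u+\frac1m\Z$ agree on $u+\Z$, so one polynomial serves on all of $u+\Q$. Call it $p$ when $u=0$.

Fix $t\in\R$. On $\Z\times\Q$, the function $(i,r)\mapsto f(it+r)$ is a polynomial of degree less than $d$ in each variable separately. By interpolation it is a polynomial in both, which we may write as $P(i,it+r)$. Since $it+\Q$ is dense, $|P(i,s)|\le\sup_J|f|$ for all $i\in\Z$ and $s\in J$. A polynomial bounded on $\Z$ is constant, so $P(1,s)=P(0,s)=p(s)$ for $s\in J$, and hence for all $s$. Therefore $f(t)=P(1,t)=p(t)$.
\end{proof}

The appendix of~\cite{acm} words the rank theorem as an equivalence and omits the regularity hypothesis. Its proof, like the statement in its introduction, assumes analyticity and concerns only the implication in Theorem~\ref{thm:rank}. That is the right reading, for two reasons.

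First, the reverse implication fails. For $n=3$, the function $f(t)=t$ has degree less than $d=2$, but it fixes the identity matrix, which has rank $d+1=n$.

Second, some regularity is needed. Let $\delta$ be a nonzero derivation of the field $\R$; these exist by the axiom of choice. Then $(AB)^\delta=A^\delta B+AB^\delta$, so $\rank(M^\delta)\le2\rank(M)$, and $\delta$ preserves low-rank $16\times16$ matrices. But $\delta$ vanishes on $\Q$, so it is not a polynomial.

\end{document}
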